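Claude

*Autonomous unpublished manuscript*

NOTE

# IRRELEVANT REGRESSORS CAN ACCELERATE CROSS-VALIDATED KERNEL REGRESSION WHEN THE ERRORS HAVE INFINITE VARIANCE

*Abstract*—We study kernel regression on one relevant continuous regressor when the errors have tail index $\alpha\in(1,2)$. We construct a growing set of discrete regressors that are independent of the data. Provided the leading bias does not vanish, including them lowers the integrated squared error of the least squares cross-validated estimator by a power of the sample size, and we find that power exactly. When these regressors and the bandwidth range are matched to $\alpha$, the estimator attains the minimax rate for twice differentiable regression functions up to a logarithmic factor. The estimator that omits them does not.

## I. Introduction and Background

Cross-validated kernel regression needs no advance knowledge of which regressors matter. Hall, Li, and Racine (2007), building on Hall, Racine, and Li (2004), prove that it smooths out regressors that are independent of the response and the relevant regressors. The estimator then behaves like an oracle that has deleted them. Their theorem assumes a fixed number of regressors and errors with moments of all orders. Conn and Li (2019) and Moriyama (2026) obtain related dimension reduction results for multi-index models. In all this work the oracle's rate is the target.

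We ask whether that rate can be beaten, and by how much. For twice differentiable regression functions and errors with finite variance it is the minimax rate (Stone, 1982), so no uniform improvement is possible. Infinite variance changes the answer. Suppose that one continuous regressor is relevant, the leading bias is nonzero, and the error tails are of order $y^{-\alpha}$ with $1<\alpha<2$. Up to logarithmic factors, and for the bandwidth ranges given below, we prove three things.

1. The oracle has integrated squared error $n^{-8(\alpha-1)/(5\alpha)}$, even at the best bandwidth for the sample.
2. Add $q$ dummies that record a purely random grouping of the observations, with $q$ at most a stated power of $n$. The error of the cross-validated estimator is multiplied by $q^{-4\rho/5}$, where $\rho=\min(2/\alpha-1,\,1/2)$. No choice of smoothing parameters does better.
3. With suitable irrelevant regressors, cross-validation reaches $n^{-4(\alpha-1)/(3\alpha-1)}$. This is the minimax rate when the error distribution may vary with the relevant regressor. Dummies suffice for $\alpha\ge4/3$, and regressors with many levels suffice for every $\alpha\in(1,2)$.

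In this setting a pretest that correctly deleted every irrelevant regressor would slow convergence.

The usual remedy for heavy tails is to change the loss function, in the fit (Peng & Yao, 2004) or in the cross-validation criterion (Leung, 2005). Here both remain least squares. Noise regressors are known to help in other settings by acting like a ridge penalty (Kobak, Lomond, & Sanchez, 2020; Mentch & Zhou, 2022). Our mechanism is closer to the block-weighted mean of Minsker and Ndaoud (2021), which deliberately downweights blocks with large spread. Cross-validation finds weights of this kind unaided.

The notion of asymptotic optimality that we use is that of Härdle and Marron (1985). Our minimax lower bound localizes the argument of Devroye et al. (2016) for a mean, and we do not regard it as new. To our knowledge, the gain in rate from irrelevant regressors, its exact size, and its attainment by cross-validation are new.

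Section II gives the construction and the theorems, and section III tabulates the rates. The proofs are in the appendix.

## II. Regression with Irrelevant Regressors and Infinite Variance

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with $Y_i=g(X_i)+u_i$, where $X_i$ has density $f$ on $[0,1]$. Fix $\alpha\in(1,2)$ and $M\ge8$. We assume that

$$\begin{aligned}&f\text{ and }g\text{ are twice continuously differentiable; they and their first two}\\&\text{derivatives are at most }M\text{ in absolute value; and }f\ge1/M,\end{aligned}\tag{1}$$

and that

$$E(u_i\mid X_i)=0,\qquad M^{-1}y^{-\alpha}\le\Pr(|u_i|>y\mid X_i)\le My^{-\alpha}\quad\text{for }y\ge1.\tag{2}$$

The errors may be skewed, and their distribution may depend on $X_i$. Let $\mathcal P$ be the class of laws satisfying (1) and (2).

To construct the irrelevant regressors, give the observations i.i.d. group labels $\xi_i\in\{0,1,\dots,q\}$, independent of the data. Here $q\ge1$ may depend on $n$. The probabilities $p_b=\Pr(\xi_i=b)$ satisfy

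$$\frac1{2q}\le p_0\le\frac{q^{\alpha/2-1}}2,\qquad p_1=\dots=p_q=\frac{1-p_0}q.\tag{3}$$

This allows $q+1$ equally likely groups. Put $Z_{is}=J_i\,I(\xi_i=s)$ for $1\le s\le q$. We consider two codings.

- In the *binary coding*, $J_i=1$. The $Z_{is}$ are ordinary dummies, and group 0 is the omitted category.
- In the *many-level coding*, the $J_i$ are i.i.d. uniform on $\{1,\dots,n^5\}$ and independent of everything else.

In both cases $Z_i$ is independent of $(X_i,Y_i)$, so it is irrelevant in the sense of condition (1) of Hall et al. (2007). Their estimator is

$$\hat g(x,z)=\frac{\sum_jY_jK\{(x-X_j)/h\}\prod_{s=1}^q\lambda_s^{I(Z_{js}\ne z_s)}}{\sum_jK\{(x-X_j)/h\}\prod_{s=1}^q\lambda_s^{I(Z_{js}\ne z_s)}},\qquad\lambda\in[0,1]^q.\tag{4}$$

A factor $\lambda_s$ common to the numerator and denominator is cancelled before $\lambda_s$ is set to 0. Taking every $\lambda_s=1$ gives the oracle estimator.

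Let $\hat g_{-i}$ be the leave-one-out version of (4), and let $(X,Z)$ be a new draw. The cross-validation criterion and the integrated squared error are

$$\begin{aligned}CV(h,\lambda)&=\frac1n\sum_i\{Y_i-\hat g_{-i}(X_i,Z_i)\}^2w(X_i),\\ ISE(h,\lambda)&=E\big[\{\hat g(X,Z)-g(X)\}^2w(X)\mid\text{sample}\big].\end{aligned}\tag{5}$$

We require that

$$\begin{aligned}&K\text{ is a symmetric Lipschitz density supported in }[-1,1]\text{, and }K'\text{ has bounded variation;}\\&0\le w\le1,\ w\not\equiv0,\ w\text{ has compact support in }(0,1)\text{, and }w^{1/2}\text{ is Lipschitz.}\end{aligned}\tag{6}$$

The Epanechnikov and biweight kernels qualify. Define

$$\rho=\begin{cases}\min(2/\alpha-1,\,1/2)&\text{for the binary coding,}\\2/\alpha-1&\text{for the many-level coding,}\end{cases}\qquad r_n=\big(n^{2/\alpha-2}q^{-\rho}\big)^{4/5}.\tag{7}$$

Let $\theta=2p_0q^{1-\alpha/2}$, which lies in $[q^{-\alpha/2},1]$ by (3). We limit the growth of $q$ by

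$$q\,r_n^{1/4}\le\theta.\tag{8}$$

For example, (8) holds under (3) whenever $q\le n^{(\alpha-1)/(5\alpha)}$.

Write $\ell=\log n$, and fix $0<\epsilon<1/5$ and $A\ge5+14/(2-\alpha)$. Let $(\hat h,\hat\lambda)$ minimize $CV$ over $\mathcal H\times[0,1]^q$, where

$$\mathcal H=\big[\,q^{2+2/\alpha}n^{\epsilon-1},\ \bar h\,\big],\qquad\bar h=\theta q^{-1}\ell^{-A}.\tag{9}$$

The parameters $\lambda_s$ are neither constrained further nor penalized. For statements about exact rates we also assume that the leading bias does not vanish:

$$\int(g''f+2g'f')^2w\,dx>0.\tag{10}$$

Before stating the results we describe the mechanism informally. An observation in group $b$ contributes about $u_j^2\Psi_b(\lambda)/(n^2h)$ to the error, where $\Psi_b$ is defined in (A3) and equals 1 for the oracle. With finite variance the $u_j^2$ average out within groups, leaving the factor $\sum_bp_b\Psi_b\ge1$. This is the inequality behind the theorem of Hall et al. (2007).

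Under (2), however, a few terms dominate $\sum_ju_j^2$. Lowering $\lambda_b$ in the groups that contain them acts like trimming the largest errors, and the number that can be trimmed is of order $q$. The difficulty is that cross-validation has $q$ free parameters and uses those same outliers as validation data, so it might fit them. The first theorem shows that this does not spoil the gain.

**Theorem 2.1** *Fix a law satisfying (1), (2), and (10), and assume (3), (6), and (8). For either coding, with infima taken over $\mathcal H\times[0,1]^q$,*

$$ISE(\hat h,\hat\lambda)\big/\inf ISE(h,\lambda)\to1\quad\text{in probability},\tag{11}$$

*and, with probability tending to 1,*

$$\ell^{-4}r_n\le\inf ISE(h,\lambda)\le ISE(\hat h,\hat\lambda)\le\ell^{A+3}r_n.\tag{12}$$

*If $q$ is at least a fixed positive power of $n$, then $\min_s\hat\lambda_s\to0$ in probability.*

The case $q=1$, $\lambda_1=1$ gives a lower bound for the oracle's error $ISE_0$. With probability tending to 1,

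$$\inf_{n^{\epsilon-1}\le h\le\ell^{-A}}ISE_0(h)\ge\ell^{-4}n^{-8(\alpha-1)/(5\alpha)}.\tag{13}$$

Step (vi) of the appendix shows that (13) is sharp up to a power of $\ell$. The bandwidth range in (13) contains every range (9), as well as the range $[n^{\epsilon-1},n^{-\epsilon}]$ of Hall et al. (2007). The ratio of the cross-validated error to the oracle's best error is therefore at most $\ell^{A+7}q^{-4\rho/5}$, with probability tending to 1.

The second theorem identifies the limit of such improvements. It does not require (10).

**Theorem 2.2** *Assume (6), and let $\gamma=(\alpha-1)/(3\alpha-1)$.*

*(a) Take $q=\lfloor n^\gamma\rfloor$ and $p_0=q^{\alpha/2-1}/2$. Use the many-level coding or, if $\alpha\ge4/3$, either coding. Then*

$$\sup_{\mathcal P}\Pr\{ISE(\hat h,\hat\lambda)>\ell^{A+3}n^{-4\gamma}\}\to0.$$

*(b) There is $c>0$ such that*

$$\inf_{\tilde g}\sup_{\mathcal P}\Pr\{ISE(\tilde g)\ge cn^{-4\gamma}\}\to1.$$

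*The infimum is over all estimators. They may use any additional regressors that are independent of $(X,Y)$ and have the same distribution throughout $\mathcal P$.*

## III. Size of the Improvement

Table 1 gives the exponent $e$ for which the error in theorem 2.1 is $n^{-e}$ up to logarithmic factors. Each design uses the largest $q$ allowed by (8). The entries are calculated from the theorems.

TABLE 1.—EXPONENTS OF THE INTEGRATED SQUARED ERROR

| $\alpha$ | Oracle | Dummies, equal groups | Dummies, $\theta=1$ | Many-level, $\theta=1$ | Minimax |
|---|---|---|---|---|---|
| 6/5 | 0.267 | 0.284 | 0.296 | 0.308 | 0.308 |
| 4/3 | 0.400 | 0.426 | 0.444 | 0.444 | 0.444 |
| 3/2 | 0.533 | 0.554 | 0.571 | 0.571 | 0.571 |
| 7/4 | 0.686 | 0.696 | 0.706 | 0.706 | 0.706 |

The two codings differ below $\alpha=4/3$ for a simple reason. Lowering a dummy's parameter shields the other groups from an outlier but increases its weight within its own group. As a result $\Psi_b$ cannot fall below $(2q)^{-1/2}$; see (A5). The many-level coding lowers the attainable value to order $1/q$.

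Group 0 has no parameter of its own. Making the other weights very uneven therefore magnifies the errors in that group, and cross-validation registers this cost. A larger $p_0$ increases the cost, which is why (8) then permits more regressors.

These results are asymptotic, and the powers of $\log n$ have not been optimized, so we make no finite-sample claim. The minimax design and the range (9) depend on $\alpha$. We have not treated unknown $\alpha$ or several relevant regressors.

## APPENDIX

### PROOF OF THEOREM 2.1

Throughout, $n$ is large and "w.h.p." means with probability tending to 1. Until (10) is invoked, the positive constants $c,C$ depend only on $\alpha,M,K,w,\epsilon,A$, and all bounds are uniform over $\mathcal P$ and $(h,\lambda)\in\mathcal H\times[0,1]^q$. Given the design $\{X_i,Z_i\}$, the errors are independent and satisfy (2).

**Step (i): Preparations.** Put

$$v=\frac{(n/q)^{2/\alpha-1}}{nh},\qquad\eta=\Big(\frac{q\ell}{nh}\Big)^{1/2}.$$

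Every $p_b$ is at least $1/(2q)$. By (9),

$$qh\le\theta\ell^{-A},\qquad\frac{q^{2+2/\alpha}}{nh}\le n^{-\epsilon},\qquad\frac{\eta^2}{p_0^2}\le4\ell n^{-\epsilon},\qquad h^2\eta^2\le\ell^{1-2A}v.\tag{A1}$$

For $y\ge1$, condition (2) gives

$$E\{u^2I(|u|\le y)\mid X\}\le Cy^{2-\alpha},\qquad|E\{uI(|u|\le y)\mid X\}|\le Cy^{1-\alpha}.$$

W.h.p. no $|u_j|$ exceeds $(n\ell)^{1/\alpha}$, and none in group 0 exceeds $(np_0\ell)^{1/\alpha}$. Since $2/\alpha-1<1$, Markov's inequality for the truncated sums shows that w.h.p.

$$\sum_ju_j^2\le\ell n^{2/\alpha},\qquad\sum_{\xi_j=0}u_j^2\le\ell(np_0)^{2/\alpha}.\tag{A2}$$

In the many-level coding the $J_i$ are w.h.p. distinct, and a new draw ties with one of them with probability at most $n^{-4}$. Fitted values are convex combinations of the $Y_j$. By (A2), ignoring ties therefore changes $ISE$ by $O(n^{-2})$. This is negligible by (A12) below, because $v\ge1/n$, and we ignore ties from now on.

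Set $\lambda_0=1$. The discrete kernel between groups $a\ne b$ is $L_{ab}=\lambda_a\lambda_b$. Within a group it is $L_{aa}=1$ for the binary coding and $L_{aa}=\lambda_a$ for the many-level coding. Define

$$D_a=\sum_bp_bL_{ab},\quad P_{ab}=\frac{p_bL_{ab}}{D_a},\quad\Psi_b=\sum_ap_a\frac{P_{ab}^2}{p_b^2},\quad\Theta=\sum_bp_b\Psi_b.\tag{A3}$$

Let $\Lambda=\sum_bp_b\lambda_b$, $\omega=1/\Lambda\in[1,1/p_0]$, and $\pi_b=\omega p_b\lambda_b$. Then

$$P_{ab}=(1-t_a)\pi_b+t_aI(a=b),$$

where, for the binary and many-level codings respectively,

$$t_a=\frac{p_a(1-\lambda_a^2)}{\lambda_a\Lambda+p_a(1-\lambda_a^2)},\qquad t_a=\frac{p_a(1-\lambda_a)}{\Lambda+p_a(1-\lambda_a)}.$$

These formulas are continuous on $[0,1]^q$, and $t_0=0$. Writing $|\cdot|$ for the Euclidean norm, we claim that

$$\max(1,|t|^2)\le\Theta\le2q,\qquad\theta^{2/\alpha}\omega^2\le4\theta^{2/\alpha}\Psi_0+16|t|^2.\tag{A4}$$

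For the first assertion, note that $\Theta=\sum_ap_a\sum_bP_{ab}^2/p_b$. Each inner sum lies in $[1,2q]$ and is at least $t_a^2/p_a$.

For the second, suppose first that $\sum_ap_at_a\le1/2$. Then $\Psi_0=\omega^2\sum_ap_a(1-t_a)^2\ge\omega^2/4$. Otherwise $|t|^2\ge q\sum_ap_at_a^2\ge q/4$, while $\theta\ge q^{-\alpha/2}$ gives $\theta^{2/\alpha}\omega^2\le4\theta^{2/\alpha-2}q^{2-\alpha}\le4q$. This proves (A4).

In the binary coding, symmetry of $L$ and $D_a\le1$ give $\Psi_b\ge(\sum_ap_aL_{ab})^2=D_b^2$. The term $a=b$ alone gives $\Psi_b\ge p_b/D_b^2$. Multiplying these bounds, we obtain

$$\Psi_b\ge(2q)^{-1/2}\quad\text{for every }b\text{ in the binary coding.}\tag{A5}$$

Next let $K_j(x)=K\{(x-X_j)/h\}$, and define

$$\big(F_b,B_b,U_b\big)(x)=\frac1{np_bh}\sum_{\xi_j=b}\big(1,\ g(X_j)-g(x),\ u_j\big)K_j(x),\qquad G_a=\sum_bP_{ab}U_b.$$

For $z$ in group $a$,

$$\hat g(x,z)-g(x)=\frac{G_a(x)+\sum_bP_{ab}B_b(x)}{\sum_bP_{ab}F_b(x)}.\tag{A6}$$

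The means of $F_b$ and $B_b$ are

$$f_h(x)=\int K(y)f(x+hy)\,dy,\qquad\beta_h(x)=\int K(y)\{g(x+hy)-g(x)\}f(x+hy)\,dy.$$

For a family $\phi=(\phi_0,\dots,\phi_q)$ of functions, write $\|\phi\|^2=\sum_ap_a\int\phi_a^2w/f$. A single function is regarded as a constant family. Put

$$N=\|G\|^2,\qquad Q=\|G+\beta_h\|^2,\qquad\Delta=N+h^4,\qquad w_i=w(X_i).$$

Steps (ii) to (v) prove that

$$\begin{aligned}ISE&=N+\|\beta_h\|^2+o_p(\Delta),\\CV&=n^{-1}\textstyle\sum_iw_iu_i^2+N+\|\beta_h\|^2+o_p(\Delta).\end{aligned}\tag{A7}$$

**Step (ii): The design.** Apply Bernstein's inequality to the number of observations of each group in each interval with endpoints in $n^{-1}\mathbb Z$. Then bracket an arbitrary interval between two such intervals. W.h.p., for all $b$, all $h\in\mathcal H$, and all intervals $\mathcal I$ of length at most $2h$,

$$\Big|\frac{\#\{j:\xi_j=b,\ X_j\in\mathcal I\}}{np_b}-\int_{\mathcal I}f\Big|\le C\Big(\frac{h\ell}{np_b}\Big)^{1/2}+\frac{C\ell}{np_b}\le Ch\eta.$$

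In steps (ii) to (v) we condition on a design with this property. In particular, a subinterval of $[0,1]$ of length $h$ contains between $cnp_bh$ and $Cnp_bh$ members of group $b$.

If $\psi$ vanishes outside an interval of length $2h$ and has total variation $TV(\psi)$, integration by parts gives

$$\Big|\frac1{np_b}\sum_{\xi_j=b}\psi(X_j)-\int\psi f\Big|\le Ch\eta\,TV(\psi).\tag{A8}$$

By (A8), Taylor's theorem, and the symmetry of $K$, on the support of $w$ we have

$$F_b-f_h=O(\eta),\qquad B_b-\beta_h=O(h\eta),\qquad\beta_h=O(h^2).\tag{A9}$$

The same bounds hold after applying $h\,\partial/\partial h$. Indeed, that operation replaces $K(y)$ by $-K(y)-yK'(y)$, which is even and has bounded variation. Also $f_h=f+O(h)$, $h\,\partial f_h/\partial h=O(1)$, and $\partial\beta_h/\partial x=O(h)$.

Deleting observation $i$ leaves $B_b(X_i)$ unchanged. It changes $F_b(X_i)$ by either 0 or $K(0)/(np_bh)=O(\eta^2)$. Hence (A9) and its differentiated form also hold for the leave-one-out sums. All the denominators that we use are thus bounded away from 0, and $CV$ attains its minimum.

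**Step (iii): Bounds for $N$.** Let $\kappa=7/(2-\alpha)$ and $\tau=(n/q)^{1/\alpha}\ell^{-\kappa}$, so that $A\ge2\kappa+5$. Call $u_j$ *large* if $|u_j|>\tau$. Write

$$u_j=\tilde u_j+\mu_j+u_jI(|u_j|>\tau),\qquad\mu_j=E\{u_jI(|u_j|\le\tau)\mid X_j\},$$

and decompose $G=G^{(1)}+G^{(2)}+G^{(3)}$ accordingly.

For $G^{(1)}$ we use theorem 1.6 of Tropp (2012). If $S_j$ are independent centered $d_1\times d_2$ matrices with operator norms at most $R$, it states that

$$\Pr\Big(\big\|\textstyle\sum_jS_j\big\|_{\rm op}\ge y\Big)\le(d_1+d_2)\exp\Big(-\dfrac{y^2/2}{\sigma^2+Ry/3}\Big).$$

Here $\sigma^2$ is the larger of the operator norms of $\sum_jES_jS_j^*$ and $\sum_jES_j^*S_j$.

Let $S_j$ map $z\in\mathbb R^{q+1}$ to $\tilde u_jp_{\xi_j}^{-1/2}z_{\xi_j}K_j$. The ranges lie in a subspace of $L^2(\mathbb R)$ of dimension at most $n$. We may take $R^2=C\tau^2qh\le C\tau^{2-\alpha}nh$. The matrix $\sum_jES_j^*S_j$ is diagonal, with entries at most $C\tau^{2-\alpha}nh$. The quadratic form of $\sum_jES_jS_j^*$ at a function $\phi$ is at most

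$$C\tau^{2-\alpha}\sum_jp_{\xi_j}^{-1}\Big(\int K_j\phi\Big)^2\le C\tau^{2-\alpha}h\int\phi^2\sum_jp_{\xi_j}^{-1}|K_j|\le C\tau^{2-\alpha}nh\,(qh)\int\phi^2.$$

Therefore $\|\sum_jS_j\|_{\rm op}^2\le C\ell^2\tau^{2-\alpha}nh$ w.h.p., simultaneously on a grid of mesh $n^{-6}$ in $\mathcal H$. By bounded variation, replacing $h$ by $h'$ changes $K_j$ by $O(|h-h'|^{1/2})$ in $L^2$. It thus changes $\sum_jS_j$ by $O(n^3|h-h'|^{1/2})$, and the bound extends to all of $\mathcal H$. Taking $z_b=P_{ab}p_b^{-1/2}$ gives

$$\sum_ap_a\int(G_a^{(1)})^2\le\frac{C\ell^2\tau^{2-\alpha}}{nh}\Theta=C\ell^{-5}v\Theta.$$

Also $(G_a^{(2)})^2\le C\tau^{2-2\alpha}\le C\ell^{2\kappa}qh\,v\le C\ell^{-5}v$. Hence

$$\sum_ap_a\int(G_a-G_a^{(3)})^2\le C\ell^{-5}v\Theta.\tag{A10}$$

We turn to $G^{(3)}$. Each error is large with probability at most $Mq\ell^{2\kappa}/n$. An interval of length $5\bar h$ thus contains at most $C\ell^{-5}$ large errors on average. It contains $\ell$ or more with probability at most $(C\ell^{-5})^{\ell}$. By a union bound, w.h.p. every interval of length $2\bar h$ contains fewer than $\ell$. The Cauchy–Schwarz inequality and (A10) give

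$$\sum_ap_a\int G_a^2\le C(\ell V+v\Theta),\qquad V=\frac1{n^2h}\sum_ju_j^2\Psi_{\xi_j}.\tag{A11}$$

This argument used only that $K$ has bounded variation and is supported in $[-1,1]$. It therefore applies to $K'$, so (A11) also holds with $hG_a'$ in place of $G_a$.

For a lower bound, fix an interval on which $w\ge c$, and place in it at least $c/\bar h$ disjoint blocks of length $5\bar h$. Call $j$ a *witness* for group $b$ if

- $\xi_j=b$ and $X_j$ lies in the middle fifth of a block;
- $|u_j|>(np_b/\ell^2)^{1/\alpha}$, a level that exceeds $\tau$;
- no other error in that block is large.

Within a block these events are disjoint for different $j$. By (2), a given block contains a witness for $b$ with probability at least $c(np_b\bar h)\ell^2/(np_b)=c\bar h\ell^2$. The blocks are independent, so group $b$ has no witness with probability at most $\exp(-c\ell^2)$. Thus w.h.p. every group has one. The same argument with the groups pooled gives, w.h.p., a witness with $|u_j|>(n/\ell^2)^{1/\alpha}$.

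If $j$ is a witness, no other large error contributes to $G^{(3)}$ on the support of $K_j$. Consequently

$$\|G^{(3)}\|^2\ge\frac{c\ell^{-4}}{n^2h}\Big\{\sum_b(np_b)^{2/\alpha}\Psi_b+n^{2/\alpha}\min_b\Psi_b\Big\}.$$

Now $(np_b)^{2/\alpha}/(n^2h)\ge p_bv/2$ for every $b$, and $(np_0)^{2/\alpha}/(n^2h)=(\theta/2)^{2/\alpha}v$. The right side of (A10) is therefore $O(\|G^{(3)}\|^2/\ell)$. Using (A4), we conclude that w.h.p.

$$N\ge c\ell^{-4}\Big\{v\big(1+|t|^2+\theta^{2/\alpha}\omega^2\big)+n^{2/\alpha-2}h^{-1}\min_b\Psi_b\Big\}.\tag{A12}$$

Finally, w.h.p. there are at most $q\ell^{2\kappa+1}$ large errors. So $G^{(3)}$ vanishes outside a set of length $2\ell^{-4}$. Since $\beta_h=O(h^2)$ and $\|G-G^{(3)}\|^2=O(N/\ell)$, the inner product of $G$ and $\beta_h$ is $o_p(h^2N^{1/2})$. Hence

$$Q=N+\|\beta_h\|^2+o_p(\Delta).\tag{A13}$$

**Step (iv): The squared terms.** By (A6) and (A9),

$$\hat g-g=\frac{G_a+\beta_h+O(h\eta)}{f\,\{1+o(1)\}}.$$

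We have $h^2\eta^2=o_p(N)$ by (A1) and (A12). Thus $ISE=Q+o_p(\Delta)$, and the first line of (A7) follows from (A13).

Let $e_i=\hat g_{-i}(X_i,Z_i)-g(X_i)$. Then

$$CV=\frac1n\sum_iw_iu_i^2+\frac1n\sum_iw_ie_i^2-2T,\qquad T=\frac1n\sum_iw_iu_ie_i.\tag{A14}$$

Deleting observation $i$ changes $G_a(X_i)$ by at most $Cq|u_i|/(nh)$. By (A1), (A2), and (A12), the mean square of these changes is at most $C\ell vq^{1+2/\alpha}/(nh)=o_p(N)$. To prove that the second term of (A14) is $Q+o_p(\Delta)$, it therefore suffices to prove the same for

$$\frac1n\sum_i\phi_{\xi_i}(X_i)^2,\qquad\phi_a=(G_a+\beta_h)w^{1/2}/f.$$

Partition the line into intervals $\mathcal I$ of length $h$. The function equal to $\phi_a^2$ on $\mathcal I$ and to 0 elsewhere has total variation at most $2h^{-1}\int_{\mathcal I}\phi_a^2+3\int_{\mathcal I}|(\phi_a^2)'|$. Apply (A8), sum over $\mathcal I$ and $a$, and use the Cauchy–Schwarz inequality. This gives

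$$\Big|\frac1n\sum_i\phi_{\xi_i}(X_i)^2-Q\Big|\le C\eta Q+CQ^{1/2}\Big\{\eta^2h^2\sum_ap_a\int(\phi_a')^2\Big\}^{1/2}.$$

We have $|\phi_a'|\le C(|G_a'|+|G_a|+h)$. Since $\Psi_b\le4q^2$, (A2) gives $V\le4\ell q^{1+2/\alpha}v$. By (A11) for $G_a$ and $hG_a'$, the quantity in braces is at most

$$C\eta^2(\ell^2q^{1+2/\alpha}v+h^4)\le C\ell^3n^{-\epsilon}v+C\eta^2h^4=o_p(\Delta).$$

Hence $n^{-1}\sum_iw_ie_i^2=Q+o_p(\Delta)$.

**Step (v): Proof that $T=o_p(\Delta)$.** We expand $T$ in random quantities that do not involve $\lambda$. Let a superscript $-i$ denote deletion of observation $i$. For $w_i>0$, put

$$\zeta_{ib}=U_b^{-i}(X_i)+B_b(X_i)-\beta_h(X_i),\qquad\delta_{ib}=1-F_b^{-i}(X_i)/f_h(X_i).$$

Since $\delta_{ib}=O(\eta)$, for $a=\xi_i$ we have

$$e_i=\frac{\beta_h(X_i)+\sum_bP_{ab}\zeta_{ib}}{f_h(X_i)}\sum_{d=0}^\infty\Big(\sum_bP_{ab}\delta_{ib}\Big)^d.$$

Write $T=T_1+T_2$, where $T_1$ comes from $\beta_h$ and $T_2$ from the $\zeta_{ib}$.

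Add a symbol $*$, meaning "own group," to the set of labels. Define

$$\zeta_{i*}=\zeta_{i\xi_i},\quad\delta_{i*}=\delta_{i\xi_i},\quad\pi_*=p_*=1,\quad\chi_{a*}=t_a,\quad\chi_{ab}=1-t_a\ \ (b\ne*).$$

For $a=\xi_i$, the sum $\sum_bP_{ab}\zeta_{ib}$ equals $\sum_b\pi_b\chi_{ab}\zeta_{ib}$ taken over the enlarged set. The same is true for $\delta_{ib}$.

For a string $\mathbf b=(b_0,\dots,b_d)$ from the enlarged set, let $\pi_{\mathbf b}$, $p_{\mathbf b}$, and $\chi_{a\mathbf b}$ denote products over its entries. Then

$$T_2=\sum_{d\ge0}\sum_{\mathbf b}\pi_{\mathbf b}\sum_{a=0}^q\chi_{a\mathbf b}W_{a\mathbf b},\qquad W_{a\mathbf b}=\frac1n\sum_{\xi_i=a}\frac{w_iu_i}{f_h(X_i)}\zeta_{ib_0}\delta_{ib_1}\cdots\delta_{ib_d}.$$

The vector $W_{\mathbf b}=(W_{a\mathbf b})_a$ does not depend on $\lambda$. If $\mathbf b$ contains $*$, then $0\le\chi_{a\mathbf b}\le t_a$. Otherwise $0\le1-\chi_{a\mathbf b}\le(d+1)t_a$. Also $\pi_{\mathbf b}\le\omega p_0^{-d}p_{\mathbf b}$. In terms of the norm $[z]=|\sum_az_a|+|z|$, it follows that

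$$|T_2|\le\omega(1+|t|)\sum_{d\ge0}(d+1)p_0^{-d}\sum_{\mathbf b}p_{\mathbf b}[W_{\mathbf b}].\tag{A15}$$

Let $\nu=\alpha-1/\ell\in(1,2)$. By (2), $E(|u_i|^\nu\mid X_i)\le C\ell$. For martingale differences $M_i$, von Bahr and Esseen (1965) show that $E|\sum_iM_i|^\nu\le2\sum_iE|M_i|^\nu$. Apply this to the outer and inner sums in $\sum_iu_i\{m_i+\sum_{j<i}(m_{ij}+m_{ji})u_j\}$. For coefficients depending only on the design, we obtain

$$E\Big|\sum_{i\ne j}m_{ij}u_iu_j+\sum_im_iu_i\Big|^\nu\le C\ell^2\Big(\sum_{i\ne j}|m_{ij}|^\nu+\sum_i|m_i|^\nu\Big).\tag{A16}$$

The sum $\sum_aW_{a\mathbf b}$ has this form, and $W_{a\mathbf b}$ is the part with $\xi_i=a$. Fix $i$, and let $b$ be the group designated by $b_0$. By step (ii), at most $Cnp_bh$ of the coefficients $m_{ij}$ are nonzero, and

$$|m_{ij}|\le\frac{C(C\eta)^d}{n^2hp_b},\qquad|m_i|\le\frac{C(C\eta)^dh\eta}n.$$

We have $h\eta\le(nh/q)^{1/\nu-1}$ and $n^{1/\nu-1/\alpha}\le C$. Therefore

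$$\Big(\sum|m_{ij}|^\nu+\sum|m_i|^\nu\Big)^{1/\nu}\le C(C\eta)^d\Big(\frac{n^2h}q\Big)^{1/\alpha-1}=C(C\eta)^dv\,(qh)^{1/\alpha}.$$

Since $|z|\le(\sum_a|z_a|^\nu)^{1/\nu}$, (A16) and (A1) yield

$$E[W_{\mathbf b}]\le C(C\eta)^d\ell^{2-A/2}\theta^{1/\alpha}v.\tag{A17}$$

By the product rule and the differentiated form of (A9), the coefficients of $h\,\partial W_{\mathbf b}/\partial h$ satisfy the same bounds with a larger $C$. For $h_0\in\mathcal H$, the supremum of $[W_{\mathbf b}]$ over $[h_0,2h_0]\cap\mathcal H$ is at most its value at $h_0$ plus the integral of $[\partial W_{\mathbf b}/\partial h]$. Thus (A17), with $v$ and $\eta$ evaluated at $h_0$, also bounds the expected supremum.

The set $\mathcal H$ is covered by $O(\ell)$ such intervals. Moreover $\sum_{\mathbf b}p_{\mathbf b}=2^{d+1}$, and $\eta/p_0\to0$ by (A1). Summing the series in (A15) and using Markov's inequality and (A12), we find, uniformly in $(h,\lambda)$,

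$$|T_2|=O_p(\ell^{3-A/2})\,v\,\theta^{1/\alpha}\omega(1+|t|)=O_p(\ell^{7-A/2})\,N.$$

For $T_1$, repeat the argument without the index $b_0$. The factor $\omega$ in (A15) is then absent, $m_{ij}=0$, and $|m_i|\le C(C\eta)^dh^2/n$. Since $n^{1/\alpha-1}\le(n/q)^{1/\alpha-1}=(vqh)^{1/2}$, we obtain

$$|T_1|=O_p(\ell^3)(1+|t|)h^2n^{1/\alpha-1}=O_p(\ell^{5-A/2})\,h^2N^{1/2}.$$

As $A>19$, both terms are $o_p(\Delta)$. Together with (A13), (A14), and step (iv), this proves (A7).

**Step (vi): A good choice of smoothing parameters.** Let $h^\circ=r_n^{1/4}\ell^{-A}$ and $\gamma=(\alpha-1)/(3\alpha-1)$. We first check that $h^\circ\in\mathcal H$. Condition (8) gives $h^\circ\le\bar h$. Since $\rho\le2/\alpha-1$, it also gives $q\le n^\gamma$, and hence $r_n^{1/4}\ge n^{-\gamma}\ge n^{-1/5}$. Finally, $\gamma(2+2/\alpha)\le3/5$, so the lower endpoint of $\mathcal H$ is at most $n^{\epsilon-2/5}<h^\circ$.

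Let $\tau_1=(n\ell/q)^{1/\alpha}$. Call a group $b\ge1$ *bad* if it contains an error with $|u_j|>\tau_1$. By Markov's inequality, w.h.p. at most $q/2$ groups are bad and

$$\sum_ju_j^2I(|u_j|\le\tau_1)\le\ell n^{2/\alpha}q^{1-2/\alpha}.$$

For bad groups, set $\lambda_b^\circ=q^{-1/4}$ in the binary coding and $\lambda_b^\circ=q^{-1/2}$ in the many-level coding. Set $\lambda_b^\circ=1$ otherwise. Then $\Lambda\ge1/2$, so

$$\Psi_b\le8(\lambda_b^\circ)^2+2t_b^2/p_b.$$

A group that is not bad has $t_b=0$ and $\Psi_b\le8$. A bad group has $t_b\le2p_bq^{1/4}$ in the binary coding and $t_b\le2p_b$ in the many-level coding. In either case its $\Psi_b$ is at most $16q^{-\rho}$. Hence $\Theta\le16$ and, by (A2) and (3),

$$\sum_ju_j^2\Psi_{\xi_j}\le8\sum_{\xi_j=0}u_j^2+8\sum_ju_j^2I(|u_j|\le\tau_1)+16q^{-\rho}\sum_ju_j^2\le C\ell n^{2/\alpha}q^{-\rho}.$$

By (A11), w.h.p.

$$\Delta(h^\circ,\lambda^\circ)\le C\ell^{A+2}r_n.\tag{A18}$$

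When $q=1$, w.h.p. no group is bad. Then $\lambda^\circ=1$, which shows that (13) is sharp up to a power of $\ell$.

**Step (vii): Conclusion.** Now invoke (10). Uniformly on the support of $w$,

$$h^{-2}\beta_h\to\tfrac12(g''f+2g'f')\int y^2K(y)\,dy\quad\text{as }h\to0.$$

Thus $c\Delta\le N+\|\beta_h\|^2\le C\Delta$. By (A7), both $ISE$ and $CV-n^{-1}\sum_iw_iu_i^2$ equal $\{1+o_p(1)\}(N+\|\beta_h\|^2)$ uniformly. This proves (11), and (A18) gives the upper bound in (12).

For the lower bound, (A12) gives

$$N\ge c\ell^{-4}n^{2/\alpha-2}q^{-\rho}/h.$$

Here we use the first term of (A12) when $\rho=2/\alpha-1$, and the second term together with (A5) otherwise. Since $h^4+y/h\ge y^{4/5}$ for all $h,y>0$, we have $\inf\Delta\ge c\ell^{-16/5}r_n$. This completes the proof of (12).

Finally, $P_{ab}/p_b\ge L_{ab}\ge(\min_s\lambda_s)^2$, so $\min_b\Psi_b\ge(\min_s\lambda_s)^4$. By (A12),

$$\Delta\ge c\big\{\ell^{-4}n^{2/\alpha-2}(\min_s\lambda_s)^4\big\}^{4/5}.$$

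Comparing this with (12) at $(\hat h,\hat\lambda)$ shows that w.h.p. $(\min_s\hat\lambda_s)^4\le\ell^Cq^{-\rho}$. The right side tends to 0 when $q$ is at least a positive power of $n$. ∎

### PROOF OF THEOREM 2.2

**Part (a).** Here $\theta=1$ and $\rho=2/\alpha-1$. Condition (8) holds, $r_n\le Cn^{-4\gamma}$, and $h^4\le q^{-4}\le Cn^{-4\gamma}$ throughout $\mathcal H$.

Steps (i) to (vi) did not use (10) and are uniform over $\mathcal P$. Since $CV(\hat h,\hat\lambda)\le CV(h^\circ,\lambda^\circ)$, (A7) gives, w.h.p.,

$$\tfrac12N(\hat h,\hat\lambda)\le C\Delta(h^\circ,\lambda^\circ)+\hat h^4.$$

By (A7) and (A18), w.h.p. $ISE(\hat h,\hat\lambda)\le C\Delta(\hat h,\hat\lambda)\le C\ell^{A+2}n^{-4\gamma}$, which proves the claim.

**Part (b).** Take $f\equiv1$, $h=n^{-\gamma}$, and $y_0=(nh)^{1/\alpha}$, so that $y_0/(nh)=h^2$. Fix a nonzero, twice continuously differentiable function $\psi$ supported in $[0,1]$, with $0\le\psi\le1/4$ and $|\psi'|,|\psi''|\le1$. Choose $k\ge c/h$ disjoint intervals $\mathcal I_l=[x_l,x_l+h]$ on which $w\ge c$.

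For signs $\sigma_1,\dots,\sigma_k$, define the law of $Y$ given $X=x$ as follows. If $x\in\mathcal I_l$, then with probability $\psi\{(x-x_l)/h\}/(nh)$ the observation is *exceptional* and $Y=\sigma_ly_0$. In all other cases $Y$ is symmetric, with $\Pr(|Y|>y)=y^{-\alpha}$ for $y\ge1$.

The regression function is $\sigma_lh^2\psi\{(x-x_l)/h\}$ on $\mathcal I_l$ and 0 elsewhere, so (1) holds. An observation is exceptional with conditional probability at most $y_0^{-\alpha}\le1/2$, and $|g|\le1/2$. Hence, for $y\ge1$,

$$\tfrac12(2y)^{-\alpha}\le\Pr(|u|>y\mid X)\le(y/2)^{-\alpha}+y_0^{-\alpha}I(y_0>y/2)\le8y^{-\alpha}.$$

All these laws therefore belong to $\mathcal P$.

Let the signs be independent and uniform. The number of exceptional observations is binomial with mean at most $k/4$. So w.h.p. at least $k/2$ of the intervals contain no exceptional observation. Conditionally on the sample, the additional regressors, and the set of exceptional observations, the signs of these intervals are still independent and uniform.

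On each such interval, the parallelogram identity shows that the contributions to $ISE(\tilde g)$ under the two signs sum to at least $2\int_{\mathcal I_l}g^2w\ge ch^5$. These intervals therefore contribute at least $ch^5/2$ each, independently, with conditional probability at least $1/2$. By Chebyshev's inequality, w.h.p. at least $k/8$ of them do so. This gives $ISE(\tilde g)\ge ch^4$ with a smaller $c$.

The probability bound does not depend on $\tilde g$, and the supremum over $\mathcal P$ is at least the average over the signs. ∎
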